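# Deflating Outlying Eigenvalues in Peaceman-Rachford Splitting and ADMM with a Separable Term

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $f$ be smooth and strongly convex on $\mathbf R^n$ with condition number $\kappa$, and let $g$ be convex. In the worst case, Douglas-Rachford splitting for $f+g$ needs on the order of $\sqrt\kappa$ iterations per digit. For separable $g$, we give a deflated Peaceman-Rachford method that needs $\sqrt{k+\kappa_k}$ steps per digit, up to factors polylogarithmic in $n\kappa$. Here $\kappa_k$ is the condition number left when $k$ extreme eigenvalues, from either end, are removed from known curvature bounds on $f$. A step uses the proximal operator of $f$ in a Euclidean metric modified by rank $k$, one-dimensional Gaussian averages of the proximal operator of $g$, and $O(nk^2)$ arithmetic operations. The averages are explicit for box constraints and $\ell_1$ penalties. The result carries over to ADMM. Given a bound on the distance to a fixed point, it also gives a guarantee in terms of the pseudo condition number and the rank deficiency of the constraint matrix.

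## I. INTRODUCTION

Many problems in estimation and control can be written as

$$\text{minimize}\quad f(x)+g(Ax)\tag{1}$$

with convex $f$ and $g$. Often $g$ acts coordinate by coordinate, as bounds, soft constraints and $\ell_1$ penalties do. Douglas-Rachford splitting, Peaceman-Rachford splitting [14] and the alternating direction method of multipliers (ADMM) are standard methods for (1).

Suppose that $A=I$ and that the curvature of $f$ lies between positive definite matrices $H$ and $M$. Let $\kappa=\lambda_{\max}(M)/\lambda_{\min}(H)$. Giselsson and Boyd [10, Proposition 6] proved that Douglas-Rachford splitting with relaxation $\theta\in(0,1]$ has linear rate $(\sqrt\kappa+1-2\theta)/(\sqrt\kappa+1)$. For separable problems, they proposed to reduce $\kappa$ by diagonal scaling. Their rate is tight [9], [11]. Recent variants with optimized parameters [4], [5] also have rates determined by strong convexity and smoothness constants, and preconditioners can be learned online under further regularity [21]. A single large or small eigenvalue can spoil any bound expressed through $\kappa$, and diagonal scaling need not remove it.

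Interior-point methods replace $\sqrt\kappa$ by $\sqrt n$ for problems such as box-constrained ones [15], [20]. For linear programs, Lee and Sidford [13] reduced this to the square root of the rank, up to logarithmic factors. These bounds do not benefit from most of the spectrum being well conditioned.

In this paper we obtain both benefits at once. With eigenvalues in decreasing order, define

$$\nu(H,M):=\min_{k_1,k_2\ge0,\ k_1+k_2<n}\left\{k_1+k_2+\frac{\lambda_{k_1+1}(M)}{\lambda_{n-k_2}(H)}\right\}.\tag{2}$$

For separable $g$ and known $H$ and $M$, Theorem 2 gives a method that reduces the distance to the fixed point by a factor $\varepsilon$ in

$$O\big(\sqrt{\nu(H,M)}\,\log^{12}(2n\kappa)\,\log(2n\kappa/\varepsilon)\big)$$

steps. The bound is global, and $f$ need not be quadratic. We always have $\nu\le\kappa$. In the example of Section VII, $\sqrt\nu=O(n^{1/4})$, while the optimally scaled bound of [10] and the standard interior-point bound are both of order $n^{1/2}$.

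The main point is that the number $k=k_1+k_2$ of removed eigenvalues and the remaining ratio $\kappa_k$ *add*. Running a $\sqrt k$-step method inside each of $\sqrt{\kappa_k}$ outer iterations would multiply the two costs. We instead charge the inner work to the slack in the outer contraction inequality, and this slack telescopes. To our knowledge, the additive bound is new even for box-constrained quadratic programs.

Our steps are more elaborate than those of [10]; Section III defines them. The logarithmic factors are large, so the improvement is asymptotic.

Several ingredients have precedents. Discounting outlying eigenvalues is classical for conjugate gradients [1]. Solving a fixed-point equation on a small subspace while iterating on its complement is the recursive projection method [19]. Low-rank metrics in proximal methods are studied in [3]. Smoothing a projection by convolution appears in [6], self-consistent Gaussian covariances in [16], and Peaceman-Rachford parameters chosen from averaged slopes in [18]. Our smoothing radii play the role of the weights in [13]. The central path has recently been treated through splitting and nonexpansive maps in [12], [17].

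## II. PRELIMINARIES AND NOTATION

### A. Notation

The closed, proper, convex functions on $\mathbf R^n$ form the class $\Gamma_0(\mathbf R^n)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. Matrices carry the trace inner product. When two objects are compared, the second is primed and $\Delta$ denotes second minus first. Constants in $O(\cdot)$ are absolute, and matrix remainders are measured in the Frobenius norm.

### B. Preliminaries

For $f\in\Gamma_0(\mathbf R^n)$, let $\operatorname{prox}_f=(I+\partial f)^{-1}$ and $C_f=2\operatorname{prox}_f-I$. The map $C_f$ is nonexpansive [2], and $-s\in\partial f(x)$ if and only if $x+s=C_f(x-s)$. If $\bar\zeta$ is a fixed point of $C_{\gamma f}C_{\gamma g}$, then $\operatorname{prox}_{\gamma g}(\bar\zeta)$ minimizes $f+g$. We write

$$\operatorname{res}(\zeta):=\|C_{\gamma f}C_{\gamma g}\zeta-\zeta\|.$$

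We need one fact about Gaussian averages.

**Proposition 1:** Let $0<\delta\le e^{-2}$ and $\ell=\log(1/\delta)$. Let $p:\mathbf R\to\mathbf R$ be Lipschitz, with derivative $\dot p\in[\delta,1-\delta]$ almost everywhere. For $r>0$ and standard normal $\xi$, put

$$y=\mathbf E\,p(\zeta+r\xi),\qquad d=\mathbf E\,\dot p(\zeta+r\xi)=\partial_\zeta y,\qquad\omega=d(1-d).$$

If $|\Delta\zeta|+|\Delta r|\le r/\ell$, then $d$ and $1-d$ change by bounded factors, and

$$|\Delta d|=O\big(\ell\omega(|\Delta\zeta|+|\Delta r|)/r\big).$$

If in addition $\Delta\zeta=0$, then $|\Delta y|=O(\ell\omega|\Delta r|)$.

*Proof.* Differentiation gives $\partial_ry=r\partial_\zeta d=\mathbf E[\xi\dot p]$ and $r\partial_rd=\mathbf E[(\xi^2-1)\dot p]$. For $\psi$ with values in $[\delta,1]$, splitting at $\xi^2=4\ell$ gives

$$\mathbf E[(1+\xi^2)\psi]\le(1+4\ell)\mathbf E\psi+\delta\,\mathbf E[(1+\xi^2)e^{\xi^2/4}]=O(\ell\,\mathbf E\psi).$$

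Apply this to $\dot p$ and to $1-\dot p$. Since $\xi$ and $\xi^2-1$ have mean zero, both expectations above are $O(\ell\min\{d,1-d\})=O(\ell\omega)$. Hence $\log d$ and $\log(1-d)$ vary by $O(1)$ along the segment between the two points. Integrating along it gives the other claims. $\square$

## III. PROBLEM FORMULATION

Until Section V we take $A=I$. The first assumption is that of [10], with separability added.

**Assumption 1:**

- (i) $f:\mathbf R^n\to\mathbf R$, and $f-\frac12\|\cdot\|_H^2$ and $\frac12\|\cdot\|_M^2-f$ are convex for known $M\succeq H\succ0$.
- (ii) $g(x)=\sum_ig_i(x_i)$ with $g_i\in\Gamma_0(\mathbf R)$.

The analysis uses a weaker condition, which imposes no regularity along $k$ directions.

**Assumption 2:** Assumption 1(ii) holds and $f\in\Gamma_0(\mathbf R^n)$. We are given $\sigma,L>0$ and $U\in\mathbf R^{n\times k}$, with $k\ge1$ and $U^\top U=I$, such that $Q=I-UU^\top$ satisfies

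$$\langle\Delta u,\Delta x\rangle\ge\max\{\sigma\|Q\Delta x\|^2,\ L^{-1}\|Q\Delta u\|^2\}\tag{3}$$

whenever $u\in\partial f(x)$ and $u'\in\partial f(x')$.

**Proposition 2:** Assumption 1 implies Assumption 2 with $k+L/\sigma\le\nu(H,M)+1$ and $\sigma,L\in[\lambda_n(H),\lambda_1(M)]$.

*Proof.* Let $k_1,k_2$ attain (2), and set $L=\lambda_{k_1+1}(M)$ and $\sigma=\lambda_{n-k_2}(H)$. Let $U$ span the top $k_1$ eigenvectors of $M$ and the bottom $k_2$ eigenvectors of $H$. If $k_1=k_2=0$, take any unit vector. Then $H\succeq\sigma Q$ and $M^{-1}\succeq Q/L$. Strong convexity gives $\langle\Delta u,\Delta x\rangle\ge\|\Delta x\|_H^2$. The Baillon-Haddad theorem [2], applied to the convex 1-smooth function $f(M^{-1/2}\cdot)$, gives $\langle\Delta u,\Delta x\rangle\ge\|\Delta u\|^2_{M^{-1}}$. $\square$

From now on,

$$\gamma=1/\sqrt{\sigma L},\qquad T=\sqrt{k+L/\sigma}.$$

**Definition 1:** A *step* consists of the following operations, in exact arithmetic.

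- (i) For one $c\in\mathbf R^n$ and one positive definite $\Gamma\in\mathbf R^{k\times k}$, evaluate
$$\operatorname*{argmin}_x\big\{\gamma f(x)+\tfrac12\|x-c\|^2_{\hat\Gamma^{-1}}\big\},\qquad\hat\Gamma=Q+U\Gamma U^\top.\tag{4}$$
- (ii) For each $i$, evaluate $\mathbf E\,\psi_i(\zeta_i+r_i\xi)$ and $\mathbf E[\xi\psi_i(\zeta_i+r_i\xi)]$ at one pair $(\zeta_i,r_i)$. Here $\psi_i$ is $C_{\gamma g_i}$ with its argument clipped to an interval.
- (iii) Perform $O(nk^2)$ further operations.

**Remark 1:** If $g_i$ is piecewise linear-quadratic with boundedly many pieces, then $\psi_i$ is piecewise affine. Part (ii) then takes $O(1)$ evaluations of $\exp$ and $\operatorname{erf}$ per coordinate. For general $g_i$ it requires one-dimensional integration. We do not claim the same bounds on the number of pointwise evaluations of $\operatorname{prox}_{\gamma g}$.

## IV. DEFLATED PEACEMAN-RACHFORD SPLITTING

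The method runs a Peaceman-Rachford iteration on the range of $Q$, where $f$ is well conditioned, and solves the fixed-point equations on the range of $U$. To make those equations easy to track, it smooths $C_{\gamma g}$ by Gaussian noise in the range of $U$ and gradually lowers the noise level.

### A. The deflated operator

Let Assumption 2 hold. Suppose that we are given $\epsilon\in(0,1)$, $\zeta^0$ and $R>0$ such that some fixed point $\bar\zeta$ of $C_{\gamma f}C_{\gamma g}$ satisfies $\|\bar\zeta-\zeta^0\|\le R$.

Put $y^0=\operatorname{prox}_{\gamma g}(\zeta^0)$ and $v^0=\zeta^0-y^0$, and replace $f$ and $g$ by

$$R^{-2}\gamma f(y^0+Rx)+\langle v^0,x\rangle/R,\qquad R^{-2}\gamma g(y^0+Rx)-\langle v^0,x\rangle/R.$$

This amounts to the change of variable $\zeta\mapsto(\zeta-\zeta^0)/R$. We may therefore assume $\gamma=R=1$, $\zeta^0=0$ and $C_g(0)=0$. For pairs with $-s\in\partial f(x)$, (3) gives

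$$-\langle\Delta x,\Delta s\rangle\ge T^{-1}\max\{\|Q\Delta x\|^2,\|Q\Delta s\|^2\}.\tag{5}$$

Let $\delta=c_0\epsilon/(nT)$ and $\ell=\log(1/\delta)$, where $c_0>0$ is a sufficiently small absolute constant. Constants in the proofs do not depend on $c_0$, so $\ell$ may be assumed to exceed any of them. With $\Pi$ the projection onto $[-2,2]^n$, define

$$\phi=(1-2\delta)\,C_g\circ\Pi,\qquad p=(I+\phi)/2.\tag{6}$$

Both maps act coordinatewise. Each $p_i$ satisfies the hypothesis of Proposition 1, and $\|\phi(\zeta)\|\le2\sqrt n$ for all $\zeta$.

Let $u_i^\top$ be the rows of $U$. Let $\mathcal N$ be the set of symmetric $k\times k$ matrices with eigenvalues in $[\delta,1-\delta]$. For $N\in\mathcal N$, write

$$W=N-N^2,\qquad\Gamma=N(I-N)^{-1}.$$

**Definition 2:** An *input* is a pair $a=(b,\rho)$, where $b=(z,w)$ with $z,w$ in the range of $Q$, and $\delta^5\le\rho\le\delta^{-2}$. A *state* at $a$ is a triple $(x,s,N)$ with

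$$-s\in\partial f(x),\qquad Q(x-s)=w,\qquad N\in\mathcal N.$$

It determines

$$\begin{gathered}\alpha=U^\top(x+s),\quad\zeta=z+U\alpha,\quad\Sigma=\rho^2W^{-1},\quad r_i=(u_i^\top\Sigma u_i)^{1/2},\\y_i=\mathbf E\,p_i(\zeta_i+r_i\xi),\quad d_i=\mathbf E\,\dot p_i(\zeta_i+r_i\xi)=\mathbf E[\xi p_i(\zeta_i+r_i\xi)]/r_i,\\v=\zeta-y,\quad D=\operatorname{diag}(d_i),\quad J=U^\top DU\in\mathcal N.\end{gathered}\tag{7}$$

If $u_i=0$, we set $d_i=1/2$. The *defects* and the *output* of the state are

$$e=U^\top(y-x),\qquad E=J-N,\qquad b_+=(z_+,w_+)=\big(Q(x+s),\,Q(y-v)\big).\tag{8}$$

The state is *exact* if $e=0$ and $E=0$. It is *accurate* if $\|e\|+\|E\Sigma^{1/2}\|_F\le\delta^{40}$.

The equation $e=0$ says that the two halves of the splitting agree on the range of $U$. The equation $E=0$ matches the noise covariance to the averaged slopes that it produces.

We measure outputs and inputs by

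$$\|b\|_{\rm out}^2=(1+\tfrac1T)\|z\|^2+\|w\|^2,\qquad\|a\|_{\rm in}^2=\frac{\|b\|^2_{\rm out}}{1+1/T}+8k\rho^2.$$

For $N,N'\in\mathcal N$, put

$$G=(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})^{1/2},\qquad\chi=\operatorname{tr}(G+G^{-1}-2I)\ge0.$$

**Proposition 3:** Every input has an exact state. Any two accurate states satisfy

$$\rho\rho'\chi\le\langle\Delta y,\Delta v\rangle+k(\Delta\rho)^2+\delta^{38},\tag{9}$$

$$\|\Delta b_+\|_{\rm out}^2+4\langle\Delta y,\Delta v\rangle+8k(\Delta\rho)^2\le\|\Delta a\|_{\rm in}^2+\delta^{38}.\tag{10}$$

For exact states, the terms $\delta^{38}$ can be omitted.

The proof is in Appendix I. By (9) and (10), all exact states at $a$ have the same output $\Phi(a)$, and every accurate state at $a$ satisfies $\|b_+-\Phi(a)\|_{\rm out}\le\delta^{18}$. Moreover, the *slack*

$$\mathcal L(a,a'):=\|a'-a\|^2_{\rm in}-\|\Phi(a')-\Phi(a)\|^2_{\rm out}\tag{11}$$

is nonnegative. In particular, for fixed $\rho$ the map $\Phi$ is a contraction with factor $(1+1/T)^{-1/2}$.

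### B. The algorithm

Fix an input, a matrix $\bar N\in\mathcal N$ and a vector $h\in\mathbf R^k$. The conditions

$$-s\in\partial f(x),\qquad Q(x-s)=w,\qquad U^\top x-\bar NU^\top(x+s)=h\tag{12}$$

have a unique solution $(x(h),s(h))$. Indeed, they are the optimality conditions of (4) with $\Gamma=\bar N(I-\bar N)^{-1}$ and $c=w+U(I-\bar N)^{-1}h$. Evaluating a state $(x(h),s(h),N)$ thus takes one step.

**Correct$(a,\bar N,h)$.** Set $N=\bar N$ and perform up to $\lceil400\ell^6\rceil+1$ rounds of the following.

1. Repeat $\lceil\ell\rceil$ times: evaluate the state $(x(h),s(h),N)$ and set $h\leftarrow h+e$.
2. Evaluate the state again. If it is accurate, return it. Otherwise set $N\leftarrow N+\ell^{-5}E$.

If no state has been returned, report failure.

The matrix $N$ stays in $\mathcal N$ by convexity, and a call takes $O(\ell^7)$ steps.

**Advance$(\mathcal S,a')$.** Here $\mathcal S$ is an accurate state at some input $a$. With the quantities (7) of $\mathcal S$, call

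$$\text{Correct}\big(a',\ J,\ U^\top(y+D(z'-\zeta))\big).$$

If this succeeds, return its result. Otherwise return $\text{Advance}(\text{Advance}(\mathcal S,\tfrac{a+a'}2),a')$.

**Algorithm 1.** Let

$$\rho_t=\delta^{-2}(1+1/T)^{-t/2},\qquad K=\lceil12\ell/\log(1+1/T)\rceil,\qquad a_t=(b_t,\rho_t).$$

1. Set $b_0=0$ and $\mathcal S_0=\text{Correct}(a_0,I/2,0)$.
2. For $t=0,\dots,K-1$, let $b_{t+1}$ be the output of $\mathcal S_t$, and set $\mathcal S_{t+1}=\text{Advance}(\mathcal S_t,a_{t+1})$.
3. Return the vector $\zeta$ of $\mathcal S_K$, in the original coordinates.

### C. Convergence

The next proposition, proved in Appendix II, shows that bisection is needed only when the slack is large.

**Proposition 4:** The call in line 1 of Algorithm 1 succeeds. If $\mathcal S$ is accurate at $a$, and

$$\|a'-a\|_{\rm in}\le\delta^{-3},\qquad\mathcal L(a,a')\le\ell^{-10}\rho^2,$$

then the first call to Correct in Advance$(\mathcal S,a')$ succeeds.

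Summing the slack over the iterations gives the following bound, which is proved in Appendix III.

**Theorem 1:** Let Assumption 2 hold, let $\epsilon\in(0,1)$, and suppose that $C_{\gamma f}C_{\gamma g}$ has a fixed point within a known distance $R$ of $\zeta^0$. Then Algorithm 1 returns $\zeta$ with $\operatorname{res}(\zeta)\le\epsilon R$ after

$$O\big(\sqrt{k+L/\sigma}\ \log^{13}(2nT/\epsilon)\big)$$

steps in the sense of Definition 1.

Under Assumption 1, restarts give a linear rate, and no distance bound has to be supplied.

**Theorem 2:** Let Assumption 1 hold, let $\kappa=\lambda_1(M)/\lambda_n(H)$, and choose $U,\sigma,L$ as in Proposition 2. Then $C_{\gamma f}C_{\gamma g}$ has a unique fixed point $\bar\zeta$. For every $\zeta^0$ and $\varepsilon\in(0,1)$, restarting Algorithm 1 yields $\zeta$ with

$$\|\operatorname{prox}_{\gamma g}(\zeta)-\bar x\|\le\|\zeta-\bar\zeta\|\le\varepsilon\|\zeta^0-\bar\zeta\|,$$

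where $\bar x$ minimizes $f+g$. The number of steps, in the sense of Definition 1, is

$$O\big(\sqrt{\nu(H,M)}\,\log^{12}(2n\kappa)\,\log(2n\kappa/\varepsilon)\big).$$

*Proof.* By [10, Appendix I], $C_{\gamma f}$ has Lipschitz constant at most

$$\max\left\{\frac{\gamma\lambda_1(M)-1}{\gamma\lambda_1(M)+1},\ \frac{1-\gamma\lambda_n(H)}{1+\gamma\lambda_n(H)}\right\}\le\frac{\kappa-1}{\kappa+1},$$

because $1/\gamma\in[\lambda_n(H),\lambda_1(M)]$. So $\bar\zeta$ exists and is unique, and every $\zeta$ satisfies

$$\|\zeta-\bar\zeta\|\le\kappa\operatorname{res}(\zeta)\le2\kappa\|\zeta-\bar\zeta\|.$$

Stop if the residual is zero. Otherwise, run Algorithm 1 from the current point with $R=\kappa\operatorname{res}(\zeta)$ and $\epsilon=1/(4n\kappa^3)$. By Theorem 1, this multiplies the distance to $\bar\zeta$ by at most $2\kappa^2\epsilon=1/(2n\kappa)$. Since $T^2\le2\nu\le2\kappa$, a run takes $O(\sqrt\nu\log^{13}(2n\kappa))$ steps. At most $\lceil\log(1/\varepsilon)/\log(2n\kappa)\rceil$ runs are needed. The bound for $\bar x$ follows from nonexpansiveness of $\operatorname{prox}_{\gamma g}$. $\square$

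### D. Preconditioning

A change of variables by an invertible diagonal matrix $\Lambda$ preserves separability. Theorem 2 then holds in the new variables with $\nu(\Lambda H\Lambda,\Lambda M\Lambda)$. For every $\Lambda$, this is at most the ratio that is minimized in [10]. Deflation can therefore be applied after any diagonal preconditioner, and the preconditioner only needs to cluster most of the spectrum.

## V. ADMM

Now let $A\in\mathbf R^{m\times n}$. ADMM is Douglas-Rachford splitting on the dual of (1) [8], which is to minimize $\hat f+g^*$ with $\hat f(\mu)=f^*(-A^\top\mu)$. The conjugate $g^*$ is separable when $g$ is. Under Assumption 1(i), conjugation shows, for any $A$, that

$$\hat f-\tfrac12\|\cdot\|^2_{AM^{-1}A^\top}\qquad\text{and}\qquad\tfrac12\|\cdot\|^2_{AH^{-1}A^\top}-\hat f$$

are convex; see [10, Proposition 8].

For $\hat f$, the solution of (4) is $\mu=c+\gamma\hat\Gamma Ax$, where

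$$x=\operatorname*{argmin}_x\big\{f(x)+\langle c,Ax\rangle+\tfrac\gamma2\|Ax\|^2_{\hat\Gamma}\big\}.$$

This is the ADMM $x$-update with a rank-$k$ change in the penalty. Applying Theorem 2 to the dual gives the following.

**Corollary 1:** Let $f$ satisfy Assumption 1(i), let $g\in\Gamma_0(\mathbf R^m)$ be separable, and let $A$ have full row rank. Then Theorem 2 holds for the dual problem, with $(n,H,M)$ replaced by $(m,AM^{-1}A^\top,AH^{-1}A^\top)$.

## VI. EXTENSIONS

For problems that lack smoothness or full row rank, [10] gives heuristics. Theorem 1 provides guarantees in two such situations. In both, $g$ is separable and a fixed point is assumed to exist within a known distance. The conclusion is a residual bound, with cost polylogarithmic in $1/\epsilon$.

### A. Loss of smoothness

Let $A=I$ and let $f(x)=f_0(x)+f_1(A_1x)$ be proper. Here $f_0$ satisfies Assumption 1(i), and $f_1$ is closed, proper and convex. Equality constraints $A_1x=c$ are a special case.

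Choose $U$ for $f_0$ as in Proposition 2, and enlarge its range to contain that of $A_1^\top$. The subdifferential of $f_1\circ A_1$ is monotone and is annihilated by $Q$, so (3) holds for $f$. Theorem 1 applies with

$$T^2\le\operatorname{rank}A_1+\nu(H,M)+1.$$

### B. Loss of full row rank

Let $f$ satisfy Assumption 1(i), and let $0<\operatorname{rank}A<m$. Let $U$ span $\ker A^\top$, let $L=\lambda_1(AH^{-1}A^\top)$, and let $\sigma$ be the smallest nonzero eigenvalue of $AM^{-1}A^\top$. Then $AM^{-1}A^\top\succeq\sigma Q$ and $\hat f$ is $L$-smooth, so (3) holds for $\hat f$. Theorem 1 applies to the dual with

$$T^2=m-\operatorname{rank}A+L/\sigma.$$

The ratio $L/\sigma$ is the pseudo condition number proposed in [10, Section VI-B], and $\gamma$ is the parameter proposed there. For the deflated method, that ratio gives a rigorous bound once the rank deficiency is added to it.

## VII. EXAMPLE

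Let $n$ be a power of two, and let $f(x)=\frac12x^\top Hx+c^\top x$, so that $M=H$. Let $H$ have eigenvalues $1,1/2,\dots,1/n$, with the columns of a Hadamard matrix as eigenvectors. Then $\kappa=n$.

Diagonal scaling cannot reduce $\kappa$, by an argument that goes back to [7]. The extreme eigenvectors $q_1,q_n$ have entries $\pm1$, so $\Lambda^{-1}q_1$ and $\Lambda^{-1}q_n$ have equal norms. Their Rayleigh quotients for $\Lambda H\Lambda$ therefore have ratio $n$.

The resulting bound is attained with separable $g$, as in [9]. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues after scaling. For $g=0$, the iteration of [10] has a mode with factor $1-2\theta\gamma\lambda_{\min}/(1+\gamma\lambda_{\min})$. For the indicator of $\{0\}$, it has one with factor $1-2\theta/(1+\gamma\lambda_{\max})$. For every $\gamma>0$ and $\theta\in(0,1]$, one of these is at least $1-2/(1+\sqrt n)$.

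In (2), take $k_1=\lceil\sqrt n\,\rceil-1$ and $k_2=0$. This gives $\nu\le2\sqrt n$, so Theorem 2 needs $O(n^{1/4}\log^{12}n\,\log(n/\varepsilon))$ steps.

Suppose that $g$ is as in Remark 1 and that the eigendecomposition is available. Since $k=O(\sqrt n)$, a step then costs $O(n^2)$ operations, the same order as a dense back-substitution. The step count and this cost per step hold for any eigenvectors.

## VIII. CONCLUSIONS

When $g$ is separable and curvature bounds on $f$ are known, the condition number in the rate of Giselsson and Boyd can be replaced by $\nu(H,M)$, up to polylogarithmic factors. The price is a low-rank change of metric and Gaussian averaging of the scalar proximal operators. We have not optimized the logarithmic factors or tested the method numerically. We leave open whether pointwise evaluations of $\operatorname{prox}_{\gamma g}$ suffice for the same bound.

## APPENDIX I: PROOF OF PROPOSITION 3

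*Existence.* Given $(\alpha,N)$, define $\zeta,y,v,J$ by (7), and consider

$$(\alpha,N)\mapsto\big(U^\top C_f(w+UU^\top(y-v)),\ J\big).$$

This is a continuous self-map of $\mathbf R^k\times\mathcal N$. Its range is bounded, because $y-v$ is an average of $\phi$. Brouwer's theorem gives a fixed point. Define $x,s$ by $x-s=w+UU^\top(y-v)$ and $x+s=C_f(x-s)$. Then $U^\top(x\pm s)=U^\top(y\pm v)$, so $(x,s,N)$ is exact.

*Proof of (9).* Take any two states. The matrix $\Omega=\Gamma'^{-1/2}\Gamma^{1/2}G$ is orthogonal. Hence

$$F=\rho W^{-1/2},\qquad F'=\rho'W'^{-1/2}\Omega$$

satisfy $FF^\top=\Sigma$ and $F'F'^\top=\Sigma'$. Put $X=NF$ and $S=(I-N)F$, and likewise for the second state. Then

$$X=\rho\Gamma^{1/2},\quad S=\rho\Gamma^{-1/2},\quad X'=\rho'\Gamma^{1/2}G,\quad S'=\rho'\Gamma^{-1/2}G^{-1}.\tag{13}$$

It follows that

$$\langle\Delta X,\Delta S\rangle=\operatorname{tr}\big[(\rho'G-\rho I)(\rho'G^{-1}-\rho I)\big]=k(\Delta\rho)^2-\rho\rho'\chi.$$

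Let $\xi$ be standard normal in $\mathbf R^k$. Gaussian integration by parts gives

$$\mathbf E\,\phi(\zeta+UF\xi)=y-v,\qquad U^\top\mathbf E[\phi(\zeta+UF\xi)\xi^\top]=(2J-I)F=X-S+2EF,$$

and the same holds for the second state. By Bessel's inequality for the orthonormal functions $1,\xi_1,\dots,\xi_k$,

$$\|y-v\|\le2\sqrt n,\qquad\|(2J-I)F\|_F\le2\sqrt n.\tag{14}$$

Now apply Bessel's inequality to $\phi(\zeta'+UF'\xi)-\phi(\zeta+UF\xi)$, and use that $\phi$ is nonexpansive. With $Y=E'F'-EF$,

$$\|\Delta(y-v)\|^2+\|\Delta(X-S)+2Y\|_F^2\le\|\Delta(y+v)\|^2+\|\Delta(X+S)\|_F^2.$$

Expanding shows that any two states satisfy

$$\rho\rho'\chi\le\langle\Delta y,\Delta v\rangle+k(\Delta\rho)^2-\langle Y,\Delta(X-S)\rangle.\tag{15}$$

For accurate states, (14) bounds the last term by $O(\sqrt n\,\delta^{40})\le\delta^{38}$. For exact states it vanishes.

*Proof of (10).* Write each inner product below as a difference of squares, and split along the ranges of $Q$ and $U$. Since $U^\top(x+s)=U^\top(y+v)$, any two states satisfy

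$$\begin{aligned}&\|\Delta z_+\|^2+\|\Delta w_+\|^2+4\langle\Delta y,\Delta v\rangle-4\langle\Delta x,\Delta s\rangle\\&\quad=\|\Delta z\|^2+\|\Delta w\|^2+\big(\|U^\top\Delta(x-s)\|^2-\|U^\top\Delta(y-v)\|^2\big).\end{aligned}\tag{16}$$

We have $U^\top(x-s)=U^\top(y-v)-2e$. By (14), the last bracket is therefore $O(\sqrt n\|\Delta e\|+\|\Delta e\|^2)$. By (5) and the parallelogram law,

$$-4\langle\Delta x,\Delta s\rangle\ge T^{-1}\big(\|\Delta z_+\|^2+\|\Delta w\|^2\big).$$

Insert this in (16), use $1-1/T\le(1+1/T)^{-1}$, and add $8k(\Delta\rho)^2$ to both sides. $\square$

## APPENDIX II: PROOF OF PROPOSITION 4

At a reference state, with $F=\rho W^{-1/2}$, define the local norms

$$|\alpha|_+=\|F^{-1}\alpha\|,\qquad|h|_-=\rho^{-2}\|Fh\|,\qquad|E|=\|\widehat E\|_F,$$

where $\widehat E=W^{-1/2}EW^{-1/2}$ for any symmetric $E$. They satisfy $|E\alpha|_-\le|E|\,|\alpha|_+$. Also, $\frac\delta2I\preceq W\preceq\frac14I$. We write $\omega_i=d_i(1-d_i)$, and sums over $i$ omit the zero rows of $U$.

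### A. Local estimates

**Lemma 1:** Let $\beta=|\Delta N|$ and $B=G-I$. If $\beta$ or $\chi$ is below a small absolute constant, then

$$\widehat{\Delta N}=2B+O(\beta^2),\qquad\chi=\beta^2/4+O(\beta^3),\qquad|\Delta W|\le2\beta,$$

and both $\beta$ and $\chi$ are small. If $\sqrt k|\Delta\rho|/\rho$ is also small, then $\Sigma'=F(I+Z)F$ with $\|Z\|_F=O(\beta+\sqrt k|\Delta\rho|/\rho)$.

*Proof.* If $\chi=\operatorname{tr}(B^2G^{-1})$ is small, so is $\|B\|$. If $\beta$ is small, then $N-\beta W\preceq N'\preceq N+\beta W$. The map $N\mapsto(I-N)^{-1}-I$ is operator monotone, so

$$\tfrac{1-\beta}{1+\beta}\Gamma\preceq\Gamma'\preceq\tfrac{1+\beta}{1-\beta}\Gamma,$$

and again $\|B\|$ is small.

Let $V=NG+(I-N)G^{-1}$. By (13), $F'=(\rho'/\rho)FV$ and $N'F'=(\rho'/\rho)FNG$. Since $F$ commutes with $N$, this gives $\Delta N\,FV=FW(G-G^{-1})$, that is,

$$\widehat{\Delta N}\,V=G-G^{-1}.$$

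As $\|V-I\|=O(\|B\|)$, we get $\widehat{\Delta N}=2B+O(\|B\|\|B\|_F)$. Thus $\|B\|_F$ and $\beta$ are comparable, and the first two estimates follow. The remaining ones follow from

$$\Delta W=\tfrac12\big[(I-2N)\Delta N+\Delta N(I-2N)\big]-(\Delta N)^2$$

and $I+Z=(\rho'/\rho)^2(I+\widehat{\Delta W})^{-1}$. $\square$

**Lemma 2:** At an accurate reference state, $\sum_i\omega_iu_iu_i^\top\preceq2W$. In (7), replace $\zeta$ by $\zeta+U\Delta\alpha$ and $\Sigma$ by $F(I+Z)F$, where $\vartheta:=|\Delta\alpha|_++\|Z\|_F\le1/\ell$. Then

$$|\Delta r_i|\le r_i\|Z\|_F,\qquad\sum_i\omega_i(\Delta r_i)^2\le2\rho^2\|Z\|_F^2,\qquad|\Delta J|=O(\ell\vartheta).$$

If $\Delta\alpha=0$, then also $|U^\top\Delta y|_-=O(\ell\vartheta)$.

*Proof.* Since $U^\top D^2U\succeq J^2$ and $\|E\|\le\delta^{35}$, we have $\sum_i\omega_iu_iu_i^\top\preceq J-J^2\preceq2W$.

Define unit vectors $c_i=Fu_i/r_i$ and weights $\pi_i=\omega_ir_i^2/\rho^2$. Then $\sum_i\pi_ic_ic_i^\top\preceq2I$. For every vector $q$ and matrix $Z$,

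$$\sum_i\pi_i(c_i^\top q)^2\le2\|q\|^2,\qquad\sum_i\pi_i(c_i^\top Zc_i)^2\le\sum_i\pi_i\|Zc_i\|^2\le2\|Z\|_F^2.\tag{17}$$

Taking adjoints gives, for any scalars $t_i$,

$$\max\Big\{\Big\|\sum_i\pi_it_ic_i\Big\|^2,\ \Big\|\sum_i\pi_it_ic_ic_i^\top\Big\|_F^2\Big\}\le2\sum_i\pi_it_i^2.\tag{18}$$

We have $\Delta\zeta_i/r_i=c_i^\top F^{-1}\Delta\alpha$ and $|\Delta r_i|/r_i\le|c_i^\top Zc_i|$. This gives the claims on $\Delta r_i$ and shows that Proposition 1 applies in each coordinate. Finally,

$$\widehat{\Delta J}=\sum_i\pi_i\frac{\Delta d_i}{\omega_i}c_ic_i^\top,\qquad\rho^{-2}FU^\top\Delta y=\sum_i\pi_i\frac{\Delta y_i}{\omega_ir_i}c_i.$$

Apply (18), Proposition 1 and (17), in that order. $\square$

### B. The corrector

**Lemma 3:** Take an exact state $(x^*,s^*,N^*)$ at $a$ as reference, and put $h^*=U^\top x^*-\bar N\alpha^*$. If

$$|\bar N-N^*|\le\ell^{-4},\qquad|h-h^*|_-\le\ell^{-2},$$

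then Correct$(a,\bar N,h)$ succeeds.

*Proof.* Two solutions of (12), for different $h$, have $Q\Delta x=Q\Delta s$. Monotonicity of $\partial f$ then gives

$$0\ge\langle U^\top\Delta x,U^\top\Delta s\rangle=\langle\bar N\Delta\alpha+\Delta h,\ (I-\bar N)\Delta\alpha-\Delta h\rangle.$$

With $\bar W=\bar N-\bar N^2$, it follows that

$$\|\Delta\alpha\|_{\bar W}^2\le\|\Delta\alpha\|_{\bar W}\|\Delta h\|_{\bar W^{-1}}+\tfrac14\|\Delta h\|^2_{\bar W^{-1}}.$$

Solving this inequality and using Lemma 1 to change norms, we get $|\Delta\alpha|_+\le2|\Delta h|_-$. Note that $h=h^*$ gives the solution $(x^*,s^*)$.

Consider a round that starts with $\beta:=|N-N^*|\le\ell^{-4}$ and with $h$ in the ball $\mathcal B=\{|h-h^*|_-\le\ell^{-2}\}$. The update of $h$ is

$$\Theta(h):=h+e=U^\top y-\bar N\alpha.$$

As a function of $\alpha$, the right side has Jacobian $J-\bar N$. By Lemmas 1 and 2, $|J-\bar N|=O(1/\ell)$ whenever $|\alpha-\alpha^*|_+\le2\ell^{-2}$. So $\Theta$ is $O(1/\ell)$-Lipschitz on $\mathcal B$. The same lemmas give $|\Theta(h^*)-h^*|_-=O(\ell\beta)$. Hence $\Theta$ maps $\mathcal B$ into itself.

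After $\lceil\ell\rceil$ updates, we therefore have

$$|e|_-\le(O(1)/\ell)^\ell\le\delta^{200},\qquad|h-h^*|_-=O(\ell\beta+\delta^{200}).$$

By Lemma 2,

$$|E|\le|J-N^*|+\beta=O(\ell^2\beta+\ell\delta^{200}).$$

Since $\|e\|+\|E\Sigma^{1/2}\|_F=O(\rho|e|_-+\rho|E|)$ and $\rho\le\delta^{-2}$, the state is accurate if $\beta\le\delta^{50}$.

Suppose that $\beta>\delta^{50}$, so that $|E|=O(\ell^2\beta)$. Compare the exact state, taken first, with the current one. Their inputs agree, so (16) gives

$$\langle\Delta y,\Delta v\rangle\le O(\sqrt n\|e\|)\le\rho^2\beta^3.$$

In (15), we have $Y=EFV$ with $V=I+O(\beta)$. By (13), $\Delta(X-S)=F(B+O(\beta^2))$. Lemma 1 then gives

$$\langle Y,\Delta(X-S)\rangle=\rho^2\big(\tfrac12\langle\widehat E,\widehat{\Delta N}\rangle+O(\ell^2\beta^3)\big).$$

Since $\chi=\beta^2/4+O(\beta^3)$, inequality (15) yields

$$\langle\widehat E,\widehat{\Delta N}\rangle\le-\beta^2/2+O(\ell^2\beta^3)\le-\beta^2/4.$$

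The update of $N$ thus satisfies

$$|N+\ell^{-5}E-N^*|^2\le\big(1-\tfrac12\ell^{-5}+O(\ell^{-6})\big)\beta^2\le\big(1-\tfrac14\ell^{-5}\big)\beta^2.$$

So the next round starts under the same hypotheses. After at most $\lceil400\ell^6\rceil$ updates we have $\beta\le\delta^{50}$, and an accurate state is returned. $\square$

### C. The initial call

Take an exact state at $a_0$ as reference. By (14) and $F\succeq2\rho_0I$,

$$\|2N^*-I\|_F\le\sqrt n\,\delta^2\le\delta.$$

For $\bar N=I/2$, we have $h^*=U^\top(y^*-v^*)/2$, so $|h^*|_-=O(\sqrt n/\rho_0)=O(\delta)$. Lemma 3 applies.

### D. The predictor

Take $\mathcal S$ as reference, and compare it with an exact state at $a'$. Since $\|\Delta\Phi\|_{\rm out}\le\|\Delta a\|_{\rm in}\le\delta^{-3}$, their outputs satisfy

$$\|\Delta b_+\|^2_{\rm out}\ge\|\Delta\Phi\|^2_{\rm out}-2\delta^{15}.$$

Hence (10) and $\rho\ge\delta^5$ give

$$4\langle\Delta y,\Delta v\rangle+8k(\Delta\rho)^2\le\mathcal L(a,a')+3\delta^{15}\le2\ell^{-10}\rho^2.\tag{19}$$

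By (9), both $k(\Delta\rho)^2/\rho^2$ and $\chi$ are $O(\ell^{-10})$. Lemma 1 gives $|\Delta N|+\|Z\|_F=O(\ell^{-5})$, and the local norms at the two states agree within a factor two. Accuracy of $\mathcal S$ gives $|E|\le\delta^{34}$. Thus $|J-N'|=O(\ell^{-5})$, which verifies the first hypothesis of Lemma 3 for $\bar N=J$.

The error in the predicted $h$ is

$$h^*-h=U^\top(\Delta y-D\Delta\zeta).$$

Individual coordinates of $\zeta$ may move much further than their smoothing radii, so a Taylor estimate does not suffice. We bound the error through (19).

Fix $i$ with $u_i\ne0$ and omit the index. First change $r$ to $r'$ at fixed $\zeta$. This changes $(y,v)$ by $(\eta,-\eta)$, where $|\eta|=O(\ell\omega|\Delta r|)$ by Proposition 1. Then change $\zeta$ to $\zeta'$. This changes $(y,v)$ by $(\eta_y,\eta_v)$. These two numbers have the same sign, and their sum is $\Delta\zeta$. Put

$$P=\eta_y\eta_v\ge0,\qquad q=(1-d)|\eta_y|+d|\eta_v|.$$

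Then

$$\omega|\Delta\zeta|\le q,\qquad|\Delta y-d\Delta\zeta|\le|\eta|+q.$$

Let $\bar r=\min\{|\Delta\zeta|,r/(2\ell)\}$. Over the first $\bar r$ units of the second move, Proposition 1 shows that the slopes of $y$ and $v$ are within bounded factors of $d$ and $1-d$. Hence $d\bar r=O(|\eta_y|)$ and $(1-d)\bar r=O(|\eta_v|)$, so $\bar rq=O(P)$.

If $\bar r=|\Delta\zeta|$, then also $q=O(\omega\bar r)$, and so $q^2=O(\omega P)$. Otherwise $q=O(\ell P/r)$. In both cases,

$$q=O\big(\sqrt{\omega P}+\ell P/r\big).\tag{20}$$

Since $|\Delta r|/r=O(\ell^{-5})$, it follows that

$$|\eta||\Delta\zeta|=O(\ell|\Delta r|q)=O\big(\ell|\Delta r|\sqrt{\omega P}+\ell^{-3}P\big).$$

Young's inequality now gives

$$\Delta y\,\Delta v\ge P-|\eta||\Delta\zeta|-\eta^2\ge P/2-O\big(\ell^2\omega(\Delta r)^2\big).$$

Coordinates with $u_i=0$ have $\Delta y_i\Delta v_i\ge0$. Summing over all coordinates and using (19) and Lemma 2, we obtain

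$$\sum_iP_i=O(\ell^{-8}\rho^2).$$

Let $c$ be a unit vector, and put $t_i=c^\top Fu_i$. Then $|t_i|\le r_i$, and Lemma 2 gives $\sum_i\omega_it_i^2\le2\rho^2$. By (20) and the Cauchy-Schwarz inequality,

$$\begin{aligned}|c^\top F(h^*-h)|&\le\sum_i|t_i|(|\eta_i|+q_i)\\&=O\Big(\ell\rho\Big(\sum_i\omega_i(\Delta r_i)^2\Big)^{1/2}+\rho\Big(\sum_iP_i\Big)^{1/2}+\ell\sum_iP_i\Big)=O(\ell^{-4}\rho^2).\end{aligned}$$

Thus $|h^*-h|_-=O(\ell^{-4})$, and Lemma 3 applies. This proves Proposition 4. $\square$

## APPENDIX III: PROOF OF THEOREM 1

We have $K=O(T\ell)$, $3(K+1)\le\delta^{-2}$ and $\delta^5\le\rho_{K+1}\le\rho_K\le\delta^4$. Let $b_{K+1}$ be the output of $\mathcal S_K$, and define

$$\mathcal E_t=\|a_{t+1}-a_t\|^2_{\rm in}/\rho_t^2,\qquad\mathcal L_t=\mathcal L(a_t,a_{t+1})/\rho_t^2.$$

*Cost of one advance.* Suppose that $\mathcal E_t\le3(K+1)$, so that $\|a_{t+1}-a_t\|_{\rm in}\le\delta^{-3}$. Divide the segment from $a_t$ to $a_{t+1}$ into $2^j$ equal pieces.

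The squared input increments sum to $2^{-j}\|a_{t+1}-a_t\|_{\rm in}^2$. By the Cauchy-Schwarz inequality, the squared increments of $\Phi$ sum to at least $2^{-j}\|\Phi(a_{t+1})-\Phi(a_t)\|^2_{\rm out}$. So the nonnegative slacks of the pieces sum to at most $2^{-j}\rho_t^2\mathcal L_t$.

By Proposition 4, a piece on which Correct fails has slack greater than $\ell^{-10}\rho_t^2/2$. The total number of failures in the recursion is therefore at most

$$\sum_{j\ge0}\min\{2^j,\ 2^{1-j}\ell^{10}\mathcal L_t\}=O\big(\ell^5\sqrt{\mathcal L_t}\big).$$

Each failure causes two further calls. Hence Advance terminates after $1+O(\ell^5\sqrt{\mathcal L_t})$ calls to Correct.

*Total slack.* Since $k\le T^2$ and $\rho_t-\rho_{t+1}\le\rho_t/(2T)$,

$$8k(\rho_{t+1}-\rho_t)^2\le2\rho_t^2.$$

Because $C_g(0)=0$ and $\|\bar\zeta\|\le1$, we have $\|C_f(0)\|\le2$. In $\mathcal S_0$ we have $w=0$, so (14) gives $\|x-s\|=O(\sqrt n)$, and hence $\|x+s\|=O(\sqrt n)$. Thus $\|b_1\|_{\rm out}\le\rho_0$ and $\mathcal E_0\le3$.

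Suppose that $\mathcal E_t\le3(t+1)$ for some $t<K$. Then $\mathcal S_{t+1}$ is defined, by the preceding part. The outputs of $\mathcal S_t$ and $\mathcal S_{t+1}$ are within $\delta^{18}$ of $\Phi(a_t)$ and $\Phi(a_{t+1})$, so

$$\|b_{t+2}-b_{t+1}\|_{\rm out}^2\le\big(\rho_t\sqrt{\mathcal E_t-\mathcal L_t}+2\delta^{18}\big)^2\le\rho_t^2(\mathcal E_t-\mathcal L_t+1).$$

As $(1+1/T)\rho_{t+1}^2=\rho_t^2$, this gives

$$\mathcal E_{t+1}\le\mathcal E_t-\mathcal L_t+3.$$

By induction, all states are defined, $\mathcal E_t\le3(t+1)$ for $t\le K$, and

$$\sum_{t<K}\mathcal L_t\le3(K+1).$$

By the Cauchy-Schwarz inequality, Correct is called $O(\ell^5K)$ times in all. The number of steps is $O(\ell^{12}K)=O(T\ell^{13})$.

*Accuracy.* In the state $\mathcal S_K$ we have $x+s=C_f(x-s)$. Therefore

$$\begin{aligned}\|C_f\phi(\zeta)-\zeta\|&\le\|\phi(\zeta)-(y-v)\|+\|(y-v)-(x-s)\|+\|x+s-\zeta\|\\&\le\sqrt{\operatorname{tr}\Sigma}+2\|e\|+\|w_{K+1}-w_K\|+\|z_{K+1}-z_K\|\\&=O\big(\rho_K\sqrt{k/\delta}+\delta^{40}+\rho_K\sqrt{\mathcal E_K}\big)=O(\delta^3).\end{aligned}$$

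The map $C_f\phi$ is a $(1-2\delta)$-contraction. Its fixed point $\zeta_\delta$ thus satisfies $\|\zeta-\zeta_\delta\|=O(\delta^2)\le\delta$.

Since $\Pi\bar\zeta=\bar\zeta$ and $\|C_g\bar\zeta\|\le1$,

$$\|\zeta_\delta-\bar\zeta\|\le\|\phi(\zeta_\delta)-C_g\bar\zeta\|\le(1-2\delta)\|\zeta_\delta-\bar\zeta\|+2\delta.$$

So $\|\zeta_\delta-\bar\zeta\|\le1$, which gives $\|\zeta_\delta\|\le2$ and $\Pi\zeta_\delta=\zeta_\delta$. It follows that

$$\operatorname{res}(\zeta_\delta)\le\|C_g\zeta_\delta-\phi(\zeta_\delta)\|=2\delta\|C_g\zeta_\delta\|\le4\delta.$$

The residual is 2-Lipschitz, so $\operatorname{res}(\zeta)\le6\delta\le\epsilon$. Returning to the original coordinates multiplies the residual by $R$. $\square$
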